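# Frozen Model Reuse in Feature Incremental Clustering with Tight Competitive Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features are added to a clustering task, model reuse keeps the old coordinates of the cluster centers and learns only the new ones. We determine how much accuracy this loses over an unlimited number of stages. The learner holds $m\ge k$ centers, which it may copy, drop and extend but never edit. At every stage it is compared with the best $k$ centers trained from scratch. We prove that the optimal randomized competitive ratio is
$$\Theta\Big(1+\log^+\frac{k}{m-k+1}\Big).$$
The price of reuse is therefore $\Theta(\log k)$ with exactly $k$ centers, and it is bounded if and only if $m-k+1=\Omega(k)$. It does not depend on the number of stages, instances or features. The upper bound assumes nothing about the data and is attained in expected polynomial time. The lower bound needs only one new feature per stage. Every deterministic learner with $k$ centers has ratio $\Omega(k)$.

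## I. Introduction

Clustering systems often outlive the feature space in which they were trained. An activity monitor gains sensors, and a document collection gains vocabulary. Zhang and Hou [1] call this setting Feature Incremental Clustering (FIC) and study it for $k$-means with two stages. Their preferred method, model reuse (FIC-MR), penalizes changes to the old coordinates of the centers. Its generalization bound [1, Theorem 5] involves the risk of a *hybrid center*, which joins the unchanged old coordinates to newly learned ones.

That analysis does not compare hybrid centers with optimal ones. Moreover, a deployed system is extended many times, and its centers become hybrids of hybrids. Two questions follow. (i) Must the loss from reuse grow with the number of stages? (ii) If not, how large is it, and how many spare centers make it a constant factor?

Several neighboring problems have been studied. Ding et al. [2] and Curtin et al. [3] obtain constant approximations by clustering blocks of features separately. They combine the blocks offline and freely recompute the final centers. Online and consistent clustering [4]–[6] restrict revisions as instances arrive in a fixed space. Dynamic facility location [7] allows the metric to change, but is solved offline and charges for reassignments. In our problem, a coordinate that is dropped from the model is lost permanently. Extending the old centers nearest to the current optimal ones gives ratio $O(T^2)$ after $T$ stages, by the triangle inequality. We know of no earlier bound independent of $T$.

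The contributions are the following.

- We give an algorithm with ratio $O(1+\log^+\frac{k}{m-k+1})$ for arbitrary data and any number of stages.
- We prove a matching lower bound for all $m\ge k$.
- We prove a lower bound of $\Omega(k/(m-k+1))$ for deterministic learners.

Several ingredients are borrowed. The lower bounds and the random eviction rule adapt arguments from paging [8]–[10]. Our radii and seeds follow Mettu and Plaxton [11]. Choosing the smallest random label in a neighborhood appears in [7], [12], and opening centers in proportion to cost goes back to [13]. Our domination rule is that of Johnson–Mehl growth [14] and random-shift decompositions [15]. Treating isolated clusters separately is in the spirit of [16]. The main new step is to show that, summed over all cost scales, few optimal clusters lack their own representative. This reduces the problem to paging at the loss of a single logarithm.

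Section II defines the model and Section III gives the algorithm. Section IV states the results, Section V concludes, and Section VI contains the proofs.

## II. Background

### A. Notations

Let $D$ be a multiset of $n$ instances $x=(x^{(1)},\dots,x^{(T)})$, where each $x^{(t)}$ is a block of real features. The data are fixed in advance. Stage $t$ reveals block $t$ of every instance, and the learner does not know $T$. Unlike [1], we keep the population fixed, so that the loss from reuse is separated from sampling error.

Write $d_t$ for the Euclidean distance on the first $t$ blocks. It is nondecreasing in $t$. Put $B_t(y,r)=\{x\in D:d_t(x,y)\le r\}$. For integers $m\ge k$, put
$$s=m-k+1,\qquad \Lambda=1+\max\{0,\ln(k/s)\}.$$

### B. $k$-Means with Frozen Reuse

For a set $U_t$ of centers on the first $t$ blocks, define
$$e_t(x)=\min_{u\in U_t}d_t(x,u),\qquad \mathcal L_t=\sum_{x\in D}e_t(x)^2,$$
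with $e_0=0$. Let $\mathrm{OPT}_t$ be the least value of $\mathcal L_t$ over all sets of at most $k$ centers.

**Definition 1 (Frozen reuse).** A frozen learner outputs at each stage $t$ a set $U_t$ of at most $m$ centers, using only the blocks revealed so far. Every center in $U_t$ must be a center of $U_{t-1}$ followed by a new block. Here $U_0$ consists of the empty vector.

**Definition 2 (Competitive ratio).** A learner is $\alpha$-competitive if $\mathbb E\mathcal L_t\le\alpha\,\mathrm{OPT}_t$ for all data and all stages $t$.

For a frozen learner, $e_t(x)$ is nondecreasing in $t$ and is 1-Lipschitz with respect to $d_t$.

**Remark 1.** Definition 1 lets an old center be used several times or not at all. If each must be used exactly once, as in the infinite-penalty limit of FIC-MR, no finite ratio is possible. Take $k=m=3$ and two pairs of coincident instances. Zero risk requires a center at each pair, so some pair has only one center with probability at least $1/2$. A new feature that separates this pair leaves the optimum at zero and makes the learner's expected risk positive.

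## III. Feature Incremental Clustering with Frozen Reuse

We call our algorithm FIC-FR. We may assume $s\le k$, by leaving surplus centers unused. The algorithm has absolute constants $\eta\le1/2$, $\Gamma\ge3$ and $C_0$, which are fixed in Section VI-B. Put $A=\eta^{-7}$.

### A. Following Instances

At stage $t$, the algorithm selects a nonempty set $S_t$ of at most $m$ instances and *follows* them. That is, for each $q\in S_t$ it copies the old center nearest to $q$ and appends $q^{(t)}$. Hence
$$e_t(x)\le e_{t-1}(q)+d_t(x,q)\qquad(x\in D,\ q\in S_t).\tag{1}$$
In particular, the error of an instance does not grow while it is followed.

### B. One Level

A *level* has a cost scale $\tau>0$ and uses positive labels $E_x$, $x\in D$. When it opens, at some stage $t$, it makes the following choices and keeps them until it closes.

1. **Seeds.** Let $r(x)=\min\{r:r^2|B_t(x,r)|\ge\tau\}$. Scan the instances by increasing $r$. Make $z$ a seed if all earlier seeds are farther than $100r(z)$ from it.
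2. **Leaders.** For each seed $z$, let $q$ have the smallest label in $B_t(z,5r(z))$. If $q\in B_t(z,3r(z))$, make $q$ a leader, with radius $r_q=r(z)$. Let $Q$ be the set of leaders, and draw a uniformly random order $\pi$ of $Q$.
3. **Heights.** Draw independent multipliers $h_x$, uniform on $[1,2]$ for leaders and on $[3,4]$ for other instances. Set
$$H_x=\begin{cases}Ah_x\min\{\sqrt{\Lambda\tau E_x},\,r_x\},&x\in Q,\\ Ah_x\sqrt{\Lambda\tau E_x},&x\notin Q.\end{cases}$$

Say that $q\ne x$ *dominates* $x$ at stage $t$ if $d_t(x,q)\le H_x-H_q$. The heights are almost surely distinct, so domination is a strict partial order. Let $P_t$ be the set of undominated instances. It grows with $t$.

The level *overflows* when $|P_t|>m$. Until then, $S_t$ consists of $P_t$ together with as many members of $Q\setminus P_t$ as fit, taken in the order $\pi$.

### C. Phases and Runs

While $\mathrm{OPT}_t=0$, follow one instance from each distinct location. This has zero risk.

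Afterwards, compute at each stage a deterministic constant-factor approximation to $k$-means, which takes polynomial time [17]. Let $\beta_t$ be the least power of two that is at least every cost computed so far. Then $\mathrm{OPT}_t\le\beta_t=O(\mathrm{OPT}_t)$. A *phase* is a maximal interval of stages with a common value $\beta_t=\beta$.

Each phase starts a *run*. A run draws independent standard exponential labels $E_x$, shared by all its levels. Its levels have scales
$$\tau_\ell=2^\ell\beta/k,\qquad 0\le\ell\le\ell_*,$$
where $\tau_*:=\tau_{\ell_*}$ lies in $[\Gamma\beta/s,\,2\Gamma\beta/s)$. The run opens level $0$ first. When a level overflows, the next one opens at the same stage.

A run that started at stage $a$ *aborts* if level $\ell_*$ overflows, or if following $S_t$ would violate
$$\sum_{x\in D}\big(e_t(x)-e_{a-1}(x)\big)^2\le C_0\Lambda\beta.\tag{2}$$
A new run with fresh randomness then starts at the same stage, before $U_t$ is output.

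## IV. Competitive Ratio Analysis

**Theorem 1 (Upper bound).** There is an absolute constant $C$ such that, for all $m\ge k\ge1$, FIC-FR is a $C\Lambda$-competitive frozen learner. Each stage takes an expected polynomial number of arithmetic operations.

The proof is in Section VI-A.

**Theorem 2 (Lower bounds).** There is an absolute constant $c>0$ such that, for all $m\ge k\ge1$, every $\alpha$-competitive frozen learner has $\alpha\ge c\Lambda$. If the learner is deterministic, then also $\alpha\ge ck/s$. Both bounds hold with one new feature per stage.

The proof is in Section VI-G.

**Remark 2.** With $m=(1+\varepsilon)k$ and $1/k\le\varepsilon\le1/2$, the optimal ratio is $\Theta(\log(1/\varepsilon))$. With $m=k$, randomization improves the ratio exponentially.

**Remark 3.** The logarithm comes from not knowing the future features. A learner who knew them could follow, throughout each phase, the $k$ optimal centers of that phase's last stage. By the argument for (1), each phase would add at most $2\sqrt\beta$ to $\sqrt{\mathcal L_t}$, and the ratio would be constant.

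**Remark 4.** Theorem 2 survives a soft form of freezing. Suppose edits are allowed, but an instance served by $u'$ also pays $\theta\|u'-u\|^2$, where $u$ lists the values that the coordinates of $u'$ had when they were appended. The vectors $u$ form a frozen learner, and
$$\|x-u'\|^2+\theta\|u'-u\|^2\ge\frac{\theta}{1+\theta}\|x-u\|^2.$$
The lower bounds therefore lose only the factor $\theta/(1+\theta)$.

## V. Conclusion

We have determined the randomized price of frozen model reuse, up to absolute constants, for every $m\ge k$. It does not accumulate over stages. Our constants are large, and we make no experimental claim. Whether a deterministic learner can attain $O(1+k/s)$ remains open.

## VI. Proofs

Throughout, $C$ denotes absolute constants that do not depend on $\eta,\Gamma,C_0$. Constants $C_\eta$ depend only on $\eta$.

### A. Proof of Theorem 1

**Lemma 1.** For suitable $\eta,\Gamma,C_0$, a run aborts before completing its phase with probability at most $1/2$, conditionally on any earlier history.

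*Proof of Theorem 1.* The phases depend only on the data. By Lemma 1, the number $J_\beta$ of runs in phase $\beta$ satisfies $\Pr(J_\beta>j)\le2^{-j}$, so $\mathbb EJ_\beta^2\le6$. By (2), each run adds at most $\sqrt{C_0\Lambda\beta}$ to $\sqrt{\mathcal L_t}$. Minkowski's inequality gives
$$\sqrt{\mathbb E\mathcal L_t}\le\sum_{j\ge0}\sqrt{6C_0\Lambda2^{-j}\beta_t}=O\big(\sqrt{\Lambda\,\mathrm{OPT}_t}\big).$$
A run has $O(\Lambda)$ levels, and each needs polynomially many operations per stage. ∎

### B. Proof of Lemma 1

Truncate the data so that $T$ is the last stage of the phase. We analyze the run with test (2) disabled. Let $\Delta(x)$ be the total increase in the error of $x$ during this run. Since errors never decrease, the test could have failed only if $\sum_x\Delta(x)^2>C_0\Lambda\beta$.

**Optimal clusters.** Fix an optimal partition at stage $T$. "Cluster" always means one of its at most $k$ parts. Let $\mu_O$ be the centroid of cluster $O$, and put $\delta_x=d_T(x,\mu_O)$ for $x\in O$. Thus $\sum_x\delta_x^2\le\beta$.

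Let $o$ be the instance with the smallest label in $O$, and similarly $o'$ in $O'$. Define
$$Z_O=|O|E_o,\qquad G_O=|\{x\in O:E_x\le4E_o\}|,\qquad \omega_O=G_O+Z_O+Z_O^{-1/7}.$$
The variable $Z_O$ is standard exponential. Given $Z_O$, the variable $G_O-1$ is binomial with mean at most $3Z_O$. Hence $\omega_O\ge1$ and $\mathbb E\omega_O^6\le C$. The weights $\omega_O$ are independent. Each $o$ is uniform in $O$ and independent of the weights.

**Quantities attached to a level.** Fix level $\ell$, with scale $\tau=\tau_\ell$ and opening stage $t_\ell$. Put $\rho_O=\sqrt{\tau/|O|}$.

Let $F_O$ be the set of instances $x$ that have $\delta_x>\eta^5\rho_O$ and satisfy one of two conditions:

- $x\in O$; or
- for some stage $t\le T$ and some power of two $u\in[\eta\rho_O,1000\rho_O]$, at most $1/\eta$ centroids lie within $d_t$-distance $u$ of $x$, and $\mu_O$ is one of them.

The set $F_O$ is not random. We use the following terms.

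- $O$ is *regular* if $|F_O|<|O|/4$ and the smallest label in $O\cup F_O$ lies outside $F_O$. In that case $\delta_o\le\eta^5\rho_O$.
- $O$ is *crowded* at stage $t$ if another centroid is within $d_t$-distance $1000\rho_O$ of $\mu_O$. The set $\mathcal C_\ell(t)$ of crowded clusters is not random and shrinks with $t$.
- $O$ is *exposed* if it is irregular or belongs to $\mathcal C_\ell(t_\ell)$.
- A seed $z$ is *noisy* if at least half of the instances $x\in B_{t_\ell}(z,r(z))$ have $\delta_x>r(z)$.
- An instance $x\in O$ is *wild* if $d_T(x,o)^2>\Lambda\tau E_x$.
- A leader $q\in O$ is *proper* if $q=o$ and $r_q\ge\eta^5\rho_O$.

Let $R_O$ consist of $o$ and all instances of $O$ that are neither wild nor leaders. Then
$$d_T(x,o)\le H_x/(3A)\qquad(x\in R_O).\tag{3}$$
Let $y_O$ have the least height in $R_O$. Call any other member of $R_O$ a *duplicate* if $y_O$ does not dominate it at stage $T$. If $o$ is a leader, then $H_o\le\frac23H_x$ for every other $x\in R_O$. In that case $y_O=o$, and by (3) there are no duplicates in $O$.

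Define
$$\begin{aligned}
v_\ell&=|\mathcal C_\ell(t_\ell)|,\qquad\qquad \Omega_\ell=\sum_{O\text{ exposed}}\omega_O,\\
N_\ell&=\#\{\text{noisy seeds}\}+\#\{\text{wild instances}\}+\sum_{O\text{ irregular}}\omega_O,\\
X_\ell&=\#\{\text{improper leaders}\}+\#\{\text{wild instances}\}+\#\{\text{duplicates}\}.
\end{aligned}$$
All four are set to zero if the level never opens. Every member of $P_t\cup Q$ is either some $y_O$ or is counted in $X_\ell$. Therefore, for $t\le T$,
$$|P_t\cup Q|\le k+X_\ell,\qquad |P_t|\le k+X_\ell-\#\{O:y_O\notin P_t\}.\tag{4}$$

We use four lemmas.

**Lemma 2.** $\sum_\ell\tau_\ell\,\mathbb EN_\ell\le C_\eta\beta\ln\Gamma$.

**Lemma 3.** If $O$ is not exposed, then $o$ is a leader and $r_o\le2\rho_O$. The number of improper leaders is at most $N_\ell+\eta\Omega_\ell$.

**Lemma 4.** If $\eta$ is below an absolute constant, then
$$\mathbb E\Omega_\ell\le\mathbb EN_\ell+C(\mathbb Ev_\ell+1),\tag{5}$$
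$$\mathbb EX_\ell\le2\,\mathbb EN_\ell+2\eta\,\mathbb E\Omega_\ell,\tag{6}$$
$$\mathbb Ev_{\ell+1}\le C(\mathbb EX_\ell+\mathbb EN_\ell+1)\qquad(\ell<\ell_*).\tag{7}$$

**Lemma 5.** $\mathbb E\sum_x\Delta(x)^2\le16\beta+CA^2\sum_\ell\tau_\ell\,(s+\Lambda\,\mathbb E\Omega_\ell+\Lambda\,\mathbb EX_\ell)$.

*Proof of Lemma 1.* Inequalities (5)–(7) give
$$\mathbb Ev_{\ell+1}\le C\eta\,\mathbb Ev_\ell+C(\mathbb EN_\ell+1).$$
Take $\eta$ small enough that the first coefficient is at most $1/4$. Multiply by $\tau_{\ell+1}=2\tau_\ell$ and sum. Since $\tau_0v_0\le\beta$ and $\sum_\ell\tau_\ell\le2\tau_*$, Lemma 2 yields $\sum_\ell\tau_\ell\mathbb Ev_\ell\le C_\eta\beta\ln\Gamma+C\tau_*$. By (5) and (6),
$$\sum_\ell\tau_\ell\,\mathbb E\Omega_\ell\le C_\eta\beta\ln\Gamma+C\tau_*,\qquad
\sum_\ell\tau_\ell\,\mathbb EX_\ell\le C_\eta\beta\ln\Gamma+C\eta\tau_*.\tag{8}$$

By (4), the last level overflows only if $X_{\ell_*}\ge s$. By (8) and Markov's inequality, this has probability at most $C_\eta(\ln\Gamma)/\Gamma+C\eta$. Choose first $\eta$ and then $\Gamma$ to make this at most $1/4$.

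With these constants fixed, Lemma 5, (8) and $s\tau_*<2\Gamma\beta$ give $\mathbb E\sum_x\Delta(x)^2\le C_1\Lambda\beta$ for an absolute constant $C_1$. Take $C_0=4C_1$. Test (2) then fails with probability at most $1/4$. ∎

### C. Proof of Lemma 2

*Noisy seeds.* Fix a power of two $u$, and consider the noisy seeds of all levels with $r(z)\in[u,2u)$. To each attach the set
$$\{x\in B_{t_\ell}(z,r(z)):\delta_x>r(z)\}.$$
This set has at least $\tau_\ell/(8u^2)$ members. Its diameter is less than $4u$ at stage $t_\ell$, and hence at all earlier stages. Two sets of the same level are more than $96u$ apart when that level opens. So each set meets at most one set from each lower level.

Scan the levels downward, keeping each set that is disjoint from those already kept. A kept set of level $\ell$ and the lower sets it meets have total scale at most $2\tau_\ell$. The scales of all the seeds considered thus sum to at most $16u^2|\{x:\delta_x>u\}|$. Summing over $u$ gives at most $C\beta$.

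*Wild instances.* A singleton cluster has none. Otherwise, for $x\in O$, let $o_x$ have the smallest label in $O\setminus\{x\}$. It is uniform in that set and independent of $E_x$. If $x$ is wild, then $o=o_x$. So $x$ is wild with probability at most $\mathbb E\,d_T(x,o_x)^2/(\Lambda\tau_\ell)$. The identity
$$\sum_{x,y\in O}d_T(x,y)^2=2|O|\sum_{x\in O}\delta_x^2\tag{9}$$
bounds the expected number of wild instances by $4\beta/(\Lambda\tau_\ell)$. There are at most $C\Lambda\ln\Gamma$ levels, so the total contribution is at most $C\beta\ln\Gamma$.

*Irregular clusters.* We claim that
$$\mathbb E\big[\omega_O\mathbf 1\{O\text{ irregular}\}\big]\le C|F_O|/|O|.$$
This is immediate if $|F_O|\ge|O|/4$. Otherwise irregularity requires one of two events. The first is $o\in F_O$, which is independent of $\omega_O$ and has probability at most $|F_O|/|O|$. The second is that some $x\in F_O\setminus O$ has $E_x<E_o$. Given the labels in $O$, this has probability at most $Z_O|F_O|/|O|$. The claim follows from $\mathbb E[\omega_O(1+Z_O)]\le C$.

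Since $\tau/|O|=\rho_O^2$, it remains to show that, for each $x$, the sum of $\rho_O^2$ over all pairs $(O,\ell)$ with $x\in F_O$ is at most $C_\eta\delta_x^2$.

For the cluster containing $x$, this is a geometric sum with $\rho_O<\eta^{-5}\delta_x$. For any other cluster, the definition of $F_O$ supplies a power of two $u<1000\eta^{-5}\delta_x$. Fix $u$. The set of centroids within distance $u$ of $x$ shrinks with $t$, so at most $1/\eta$ clusters ever qualify. Each has $\rho_O\le u/\eta$, and so contributes at most $2u^2/\eta^2$ over all levels. Summing over $u$ completes the proof. ∎

### D. Proof of Lemma 3

Distances and balls refer to stage $t_\ell$. Distinct seeds $z,z'$ are more than $100\max\{r(z),r(z')\}$ apart. Every instance $x$ has a seed $z$ with $r(z)\le r(x)$ and $d(x,z)\le100r(x)$.

Let $O$ be regular. More than three quarters of $O$ lies within $2\rho_O$ of $o$, so $r(o)\le2\rho_O$. Hence there is a seed $z_O$ with
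$$r(z_O)\le2\rho_O,\qquad d(z_O,\mu_O)\le201\rho_O.$$
It follows that every seed $z$ satisfies
$$d(z,\mu_O)\le20r(z)\ \Longrightarrow\ r(z)\le3\rho_O.\tag{10}$$
Indeed, either $z=z_O$ or $100r(z)<20r(z)+201\rho_O$.

*Unexposed clusters.* Suppose that $O$ is also not crowded. Write $z=z_O$, $r=r(z)$ and $\rho=\rho_O$. Any $y\in B(z,5r)$ is within $211\rho$ of $\mu_O$. For the power of two $u\in[211\rho,422\rho)$, the only centroid within $u$ of $y$ is $\mu_O$. If $y\notin O$, then also $\delta_y>789\rho$, so $y\in F_O$. Thus $B(z,5r)\subseteq O\cup F_O$, and
$$|O|/4\le\tau/r^2\le|B(z,r)|\le2|O|.$$
Consequently $r\ge\rho/\sqrt2$, and $B(z,r)$ contains a member of $O\setminus F_O$. So $d(z,o)\le r+2\eta^5\rho\le3r$. By regularity, $o$ has the smallest label in $B(z,5r)$. It is therefore the leader of $z$.

*Improper leaders.* For a seed $z$, let $\mathcal N(z)$ be the set of clusters whose centroids are within $20r(z)$ of $z$. These sets are disjoint for distinct seeds.

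Discard the noisy seeds and the seeds for which $\mathcal N(z)$ contains an irregular cluster. There are at most $N_\ell$ of them. If a remaining seed has $|\mathcal N(z)|\ge2$, then (10) shows that all members of $\mathcal N(z)$ are crowded. Discard such a seed if $\sum_{O\in\mathcal N(z)}\omega_O>1/\eta$. This removes at most $\eta\Omega_\ell$ more seeds.

Let $q$ be the leader of a surviving seed $z$, and write $r=r(z)$. We show that $q$ is proper. Note that $|\mathcal N(z)|\le1/\eta$.

Since $z$ is not noisy, at least $\tau/(2r^2)$ instances belong to clusters with centroids within $2r$ of $z$. One such cluster $O'$ has $|O'|\ge\eta\tau/(2r^2)$. Together with (10), this gives
$$\eta\rho_{O'}\le r\le3\rho_{O'}.$$
By regularity $\delta_{o'}\le r$, so $o'\in B(z,3r)$ and $E_q\le E_{o'}$. Regularity now implies $q\notin F_{O'}$.

Take the power of two $u\in[5r,10r)$. It lies in $[\eta\rho_{O'},1000\rho_{O'}]$. The centroids within $u$ of $q$ include $\mu_{O'}$, and all belong to clusters in $\mathcal N(z)$. So $q\notin F_{O'}$ forces $\delta_q\le\eta^5\rho_{O'}\le r$.

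The cluster $O$ containing $q$ therefore belongs to $\mathcal N(z)$ and is regular. If $O\ne O'$, both weights are at most $1/\eta$, so $Z_O\ge\eta^7$ and $Z_{O'}\le1/\eta$. Since $E_o\le E_q\le E_{o'}$,
$$\rho_O^2/\rho_{O'}^2=|O'|/|O|\le Z_{O'}/Z_O\le\eta^{-8}.$$
Whether or not $O=O'$, we obtain $\delta_o\le\eta^5\rho_O\le\eta\rho_{O'}\le r$. Hence $d(z,o)\le3r+\delta_q+\delta_o\le5r$. The choice of $q$ gives $q=o$, and $q$ is proper. ∎

### E. Proof of Lemma 4

The opening stages depend on the labels, so we need an estimate that holds for all stages at once. Suppose that each $Y_v$, $v\ge1$, is a sum of at most $v$ independent variables whose sixth moments are at most $C$. Then, for any fixed $c>0$,
$$\mathbb E\sup_v\,(Y_v-\mathbb EY_v-cv)_+\le\sum_v\frac{\mathbb E(Y_v-\mathbb EY_v)^6}{(cv)^5}\le\sum_v\frac{Cv^3}{(cv)^5}=O(1).\tag{11}$$
No independence between different $Y_v$ is needed.

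Let $\mathcal F$ denote the labels and all choices made before the multipliers $h_x$ of level $\ell$ are drawn. The density of $\ln h_x$ is at most $4$. So for fixed $b,\gamma>0$,
$$\Pr\big(|H_x-b|\le\gamma\max\{H_x,b\}\mid\mathcal F\big)\le16\gamma.\tag{12}$$

*Proof of (5).* The sets $\mathcal C_\ell(t)$ are nonrandom and nested, so there is at most one of each size. Apply (11) to their total weights, and add the weights of the irregular clusters.

*Proof of (6).* By Lemma 3, duplicates occur only in exposed clusters. Let $x\in O$ be a duplicate, so that $o$ is not a leader. By (3),
$$0<H_x-H_{y_O}<H_x/A.$$
Since $H_{y_O}\le H_o$ and $A\ge3$, this implies $E_x\le4E_o$. So there are at most $G_O$ candidates for $x$. For each candidate, apply (12) with $b$ equal to the least height in $R_O\setminus\{x\}$. Given $\mathcal F$, this height is independent of $h_x$. The conditional expected number of duplicates is therefore at most $16\Omega_\ell/A\le\eta\Omega_\ell$. Adding the wild instances and the bound of Lemma 3 proves (6).

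*Proof of (7).* The idea is that nearby clusters tend to dominate one another, so an overflow leaves few crowded clusters.

For each positive size $v$ taken by $\mathcal C_{\ell+1}(t)$, let $t(v)\le T$ be the last stage with that size. Keep writing $\rho_O$ for the radii of level $\ell$. Fix a maximal family of disjoint pairs $(O,O')$ with
$$|O|\le|O'|,\qquad d_{t(v)}(\mu_O,\mu_{O'})\le3000\rho_O.$$
An unpaired $O\in\mathcal C_{\ell+1}(t(v))$ has a neighbor within $1000\sqrt2\rho_O<1500\rho_O$. By maximality this neighbor is paired, and no two unpaired clusters share such a neighbor. So there are at least $v/4$ pairs. Keep exactly $\lceil v/4\rceil$ of them. These families are not random.

Call a pair *usable* if both clusters are regular, $o$ is not an improper leader, and $\omega_O\le1/\eta$. At most $N_\ell+X_\ell$ pairs violate one of the first two conditions. The third condition fails independently across pairs, with probability at most $C\eta\le1/4$.

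In a usable pair, every height in $R_O$ is at least $A\eta^5\rho_O=\rho_O/\eta^2$. Write $y=y_O$ and $y'=y_{O'}$. Regularity and (3) give
$$d_{t(v)}(y,y')\le3002\rho_O+\frac{H_y+H_{y'}}{3A}\le3003\eta^2\max\{H_y,H_{y'}\}.$$
Say that a usable pair *fails* if neither of $y,y'$ dominates the other at stage $t(v)$. Given $\mathcal F$, at most $G_O\le1/\eta$ instances can be $y$, and their multipliers are independent of $H_{y'}$. By (12), the conditional probability of failure is at most $16\cdot3003\,\eta\le1/4$. Failures of different pairs are conditionally independent.

Apply (11) twice with $c=1/32$: to the number of pairs with $\omega_O>1/\eta$, and, given $\mathcal F$, to the number of failures. We obtain a variable $W\ge0$ with $\mathbb EW\le C$ such that, for all $v$ simultaneously, at least
$$\tfrac12\lceil v/4\rceil-v/16-N_\ell-X_\ell-W\ \ge\ v/16-N_\ell-X_\ell-W$$
pairs are usable and do not fail. In each such pair, one of $y,y'$ is outside $P_t$ for all $t\le t(v)$.

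Suppose level $\ell+1$ opens with $v=v_{\ell+1}>0$. Then $t_{\ell+1}\le t(v)$, and level $\ell$ has $|P_{t_{\ell+1}}|>k$. By (4), $v_{\ell+1}\le16(2X_\ell+N_\ell+W)$. Taking expectations proves (7). ∎

### F. Proof of Lemma 5

*Errors within a level.* Put $b=t_\ell$. At every stage $t$ served by level $\ell$,
$$e_t(x)\le e_{b-1}(x)+2H_x\qquad(x\in D).\tag{13}$$
We use induction from $t=b-1$. By transitivity, some $q\in P_t$ equals or dominates $x$. Then (1), the induction hypothesis and the Lipschitz property of $e_{b-1}$ give
$$e_t(x)\le e_{b-1}(q)+2H_q+d_t(x,q)\le e_{b-1}(x)+2\big(H_q+d_t(x,q)\big)\le e_{b-1}(x)+2H_x.$$

*Missed leaders.* Call a leader *missed* if it is absent from $S_t$ at some stage served by its level. Condition on everything except the orders $\pi$. With test (2) disabled, the opening stages, $Q$, $P_t$ and $X_\ell$ do not depend on these orders. By (4), any absent leader is among the last $X_\ell$ members of $Q\setminus P_t$ in the order $\pi$.

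List the leaders by decreasing stage of entry into $P_t$, starting with those that never enter. While the $j$-th leader is outside $P_t$, so are all of the first $j$. It is therefore missed only if it is among the last $X_\ell$ of these $j$ in the order $\pi$. This has probability $\min\{1,X_\ell/j\}$. There are at most $k$ leaders of the form $o$, so the expected number of them that are missed is at most
$$\sum_{j=1}^k\min\{1,X_\ell/j\}\le s+X_\ell\ln(k/s).\tag{14}$$

*Summation.* If $O$ is exposed at level $\ell$, then (13) shows that the error of $o$ grows in that level by at most $8A\sqrt{\Lambda\tau_\ell Z_O/|O|}$. Otherwise Lemma 3 applies. The error of $o$ then grows only if $o$ is missed, and by at most $8A\sqrt{\tau_\ell/|O|}$.

The scales are geometric, so $(\sum_{\ell\in I}\sqrt{\tau_\ell})^2\le C\sum_{\ell\in I}\tau_\ell$ for every set $I$ of levels. Hence
$$|O|\Delta(o)^2\le CA^2\sum_\ell\tau_\ell\big(\Lambda\omega_O\mathbf 1\{O\text{ exposed at }\ell\}+\mathbf 1\{o\text{ missed at }\ell\}\big).$$
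Finally, $\Delta$ is 2-Lipschitz for $d_T$, so $\Delta(x)^2\le2\Delta(o)^2+8d_T(x,o)^2$ for $x\in O$. By (9), $\mathbb E\sum_O\sum_{x\in O}d_T(x,o)^2\le2\beta$. Summing over the instances and using (14) proves the lemma. ∎

### G. Proof of Theorem 2

For $n$ orthonormal instances, the optimal risk with $j\le n$ centers is $n-j$. Revealing their coordinates one at a time and letting $n\to\infty$ shows that $\alpha\ge1$. We may therefore assume $k\ge4s$.

Let $p=\lfloor k/2\rfloor+s$ and $R\ge6$. There are $p$ pairs of instances. The first feature of pair $i$ takes the values $iR\pm1$. Each later stage *splits* one unsplit pair: the new feature is $\pm R$ on its two instances and $0$ elsewhere. We stop when $2s$ pairs remain unsplit.

Giving one center to each of these last pairs and two to every other pair uses $2p-2s\le k$ centers. So $\mathrm{OPT}_t\le4s$ at all stages.

Say that a center *belongs* to pair $i$ if its first coordinate is at distance less than $R/2$ from $iR$. Suppose $\mathcal L_t<(R/2-1)^2$. Then every pair has a center belonging to it, and every split pair has at least two. Since $2p-m\ge s$, at least $s$ unsplit pairs have exactly one center.

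Once a pair has exactly one center, all later centers belonging to it share one first coordinate. The pair then contributes at least $2$ to the risk at every later stage. Call such a pair *damaged*.

By Markov's inequality, the bound $\mathcal L_t<(R/2-1)^2$ fails with probability at most $\varepsilon_R=4s\alpha/(R/2-1)^2$.

For a randomized learner, split the pairs in a uniformly random order chosen in advance. When $j$ pairs are unsplit, the next one is uniform among them, given the past. It is already damaged with probability at least $(1-\varepsilon_R)s/j$. Therefore
$$4s\alpha\ge\mathbb E\mathcal L_T\ge2(1-\varepsilon_R)\,s\sum_{j=2s+1}^p\frac1j.$$
Letting $R\to\infty$ gives
$$\alpha\ge\frac12\ln\frac{p+1}{2s+1}\ge\frac12\ln\frac{k}{6s}.$$
Together with $\alpha\ge1$, this proves $\alpha\ge c\Lambda$.

For a deterministic learner, take $R$ so large that $\varepsilon_R<1$. A damaged unsplit pair then exists at every stage. By simulating the learner, we can fix in advance an order that always splits such a pair. Hence $4s\alpha\ge2(p-2s)\ge k/4$, and $\alpha\ge k/(16s)$. ∎
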